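\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The square root is the right exponent\\ for on-policy actor-critic algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study actor-critic algorithms that never force exploration and that move the probability $\pi$ of the sampled action in proportion to $\pi^\alpha$ times the temporal-difference error, with $0<\alpha<1$ and a cap on the relative change.
We show that they find an optimal policy for all monotone Robbins--Monro step-sizes if and only if $\alpha\ge 1/2$.
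Moreover, $\alpha=1/2$ is the only exponent for which one choice of step-sizes gives the last iterate, up to logarithms, both the optimal worst-case error $n^{-1/2}$ and the optimal error $n^{-1}$ on each fixed Markov decision process.
A vanishing correction removes the logarithms, and the analysis extends to turn-based games and to adversarial rewards.
\end{abstract}

\section{Introduction}
Let a Markov decision process (MDP) have a finite state space $\cS$, a set $\cA$ of $A$ actions, transition probabilities $p(s'|s,a)$ and discount factor $\beta\in(0,1)$. Rewards are random, lie in $[-1,1]$ and have means $r(s,a)$. We seek a policy that attains
\begin{equation}
v^*(s)=\max_\pi\Big\{v^\pi(s):=\E\Big[\sum_{t\ge0}\beta^t r(s_t,a_t)\,\Big|\,s_0=s,\ a_t\sim\pi(s_t,\cdot)\Big]\Big\}.
\end{equation}

In an actor-critic algorithm, the \emph{critic} computes a temporal-difference (TD) error $\delta$, and the \emph{actor} uses it to adjust the probability of the action just tried. Konda and Borkar \cite{KB} use the increment $\pi(s,a)\delta$. Prashanth, Prasad, Bhatnagar and Chandra \cite{PPBC} obtain $\sqrt{\pi(s,a)}\,\delta$ from a constrained optimization problem and suggest the family $\pi(s,a)^\alpha\delta$, $\alpha\ge1/2$. Every positive power gives a descent direction, so their argument does not say which exponent to prefer. Every deterministic policy is also an equilibrium, and they perturb the policy periodically to escape the suboptimal ones. We ask whether the perturbation is needed, how fast the algorithm converges without it, and whether the exponent matters.

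All three answers turn on the square root. The unperturbed algorithm avoids traps for all monotone Robbins--Monro step-sizes exactly when $\alpha\ge1/2$. At $\alpha=1/2$, the probability of an action with optimality gap $\Delta(s,a)$ satisfies
\begin{equation}\label{eq:headline}
\E\,\pi_n(s,a)\le \frac{K}{n\,\Delta(s,a)^2}\qquad\text{for all }n\ge1,
\end{equation}
where $n$ counts sweeps of the state space. Neither $K$ nor the step-sizes depend on the gaps, and optimal actions need not be unique. The bound holds up to a factor $\log^2 (n+2)$ for the plain algorithm, and as written after a correction of order $1/n$. No learning algorithm can improve its dependence on $n$ and $\Delta$. With any other exponent, the plain algorithm loses a power of $n$ for every monotone choice of step-sizes.

Recent work obtains errors of order $n^{-1/2}$, in some cases up to logarithms, for actor-critic algorithms that use a separate behaviour policy \cite{HC,LCLW} or momentum and a replay buffer \cite{Kumar}. Li and Lan \cite{LL} and Ju and Lan \cite{JL} dispense with forced exploration by using Tsallis mirror descent, with a Monte Carlo evaluation between policy updates. In bandits, Tsallis-INF has both logarithmic and square-root regret \cite{ZS}. Zimmert and Marinov \cite{ZM} showed that a linearized and slightly biased version, with increments proportional to $\sqrt\pi$, keeps this property. The last iterate of Tsallis-INF is studied in \cite{ZHZ}. Dann, Wei and Zimmert \cite{DWZ} obtain both kinds of regret bound, up to logarithms, in episodic MDPs, using bonuses and a transition model. On the negative side, actors with exponent one can be trapped or slowed by large step-sizes \cite{LPT,Baudry}. To our knowledge, the threshold in $\alpha$, the uniqueness of the square root, and the last-iterate bound \eqref{eq:headline} for an actor driven by a one-step TD critic are new.

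\section{The Optimization Problem}
Let $H=1/(1-\beta)$, let $\|\cdot\|$ be the maximum norm, and let $P_\pi$ be the transition matrix of $\pi$. For $v\in\mathbb R^{\cS}$, put
\[
Lv(s,a)=\beta\sum_{s'}p(s'|s,a)v(s')-v(s),\qquad g^v=r+Lv .
\]
The problem in \cite{PPBC} is to minimize $J(v,\pi)=-\sum_{s,a}\pi(s,a)g^v(s,a)$ over values and policies, subject to $g^v\le0$. The slacks of these constraints at $v^*$ are the \emph{gaps} $\Delta=-g^{v^*}\in[0,2H]$, and every state has an action with zero gap. Since $(I-\beta P_\pi)(v^*-v^\pi)(s)=\sum_a\pi(s,a)\Delta(s,a)$,
\begin{equation}\label{eq:perf}
\|v^*-v^\pi\|\le H\,J(v^*,\pi)=H\sum_{s,a}\pi(s,a)\Delta(s,a).
\end{equation}
We will use the constraints through the following form of Bellman's contraction.

\begin{lemma}\label{lem:bellman}
Suppose that every state $s$ has actions $a,a'$ with $Lz(s,a)\le e$ and $Lz(s,a')\ge -e$. Then $\|z\|\le He$.
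\end{lemma}
\begin{proof}
At a state that minimizes $z$, we have $e\ge Lz(s,a)\ge-(1-\beta)\min z$. At a state that maximizes $z$, we have $-e\le Lz(s,a')\le-(1-\beta)\max z$.
\end{proof}

\section{The Actor-Critic Algorithm}
Fix $\alpha\in(0,1]$ and $0<\eps\le1/(100AH)$. Start from $v_0=0$ and the uniform policy $\pi_0$. To update a state $s$ at iteration $n$, draw $\hat a\sim\pi_n(s,\cdot)$, observe the reward $\hat r$ and the next state $\hat s$, and set
\begin{equation}\label{eq:alg}
\begin{aligned}
&\textbf{TD Error:}&&\delta_n(s)=\hat r+\beta v_n(\hat s)-v_n(s),\\
&\textbf{Critic:}&&v_{n+1}(s)=v_n(s)+c(n)\delta_n(s),\\
&\textbf{Gain:}&&\ell_n(s,a)=\min\{b(n)\pi_n(s,a)^\alpha,\ \eps\pi_n(s,a)\},\\
&\textbf{Actor:}&&\pi_{n+1}(s,\cdot)=\Gamma\Big((1+\lambda(n))\pi_n(s,\cdot)+\ell_n(s,\hat a)\,\delta_n(s)\,e_{\hat a}\Big).
\end{aligned}
\end{equation}
Here $e_{\hat a}$ is a unit vector, and $\Gamma$ is the weighted projection that restores total mass one:
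\[
\Gamma(x)=x-\Big(\sum_a x(a)-1\Big)\tilde\pi,\qquad
\tilde\pi(a)=\frac{\pi_n(s,a)\ell_n(s,a)}{\sum_{a'}\pi_n(s,a')\ell_n(s,a')}.
\]
The \emph{plain} algorithm has $\lambda\equiv0$. Throughout, the step-sizes are deterministic and satisfy
\begin{equation}\label{eq:steps}
0\le\lambda(n)\le b(n)\le\eps,\qquad 0<b(n)\le c(n)\le1,\qquad b,\ c,\ b/c\ \text{ non-increasing}.
\end{equation}
Let $\E_n$ denote expectation given the history before the draws of iteration $n$, and let $g_n=g^{v_n}$. By induction $\|v_n\|\le H$, so $|\delta_n|,|g_n|\le2H$. Inequality \eqref{eq:xbound} below shows that all probabilities stay positive. We consider two schedules.

\paragraph{Sweeps.} Every state is updated once in each iteration. The draws at different states may be dependent. A sweep can be run on a single trajectory: follow $\pi_n$ until a transition from every state has been seen, and keep the first one from each state. This ends almost surely in any communicating MDP, and the retained transitions have the required laws by the strong Markov property.

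\paragraph{Every visit.} Iteration $n$ is the $n$th step of a single trajectory, and only the current state $s_n$ is updated.

\begin{remark}[\textbf{Connection to earlier algorithms}]
The plain algorithm is the scheme of \cite{PPBC} with a specific projection, a cap on the gain and no perturbation. Some safeguard is needed: for $\alpha<1$, a finite unlucky run would otherwise drive a probability to zero. The cap shortens steps and places no floor under the probabilities. The term with $\lambda(n)$ is a vanishing Tsallis-entropy regularization, analogous to the bias in \cite{ZM}.
\end{remark}

\section{Convergence Analysis}
The letter $K$ denotes constants that may change from line to line. Each is bounded by a polynomial in $|\cS|$, $A$, $H$ and $1/\eps$ whose coefficients depend only on $\alpha$.

\paragraph{Main results}
Let $B_n=\sum_{k<n}b(k)$. Let $B_n(s)$ be the same sum restricted to the iterations that update $s$. For $\alpha<1$, put
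\[
q=\min\{2,\,1/(1-\alpha)\}.
\]

\begin{theorem}[Avoidance of traps]\label{thm:traps}
Consider the plain algorithm with $\alpha\in(0,1)$.
\begin{enumerate}
\item[(i)] Let $\sum_n b(n)=\infty$ and $\sum_n b(n)^q<\infty$. For every-visit updates, assume also that every policy gives an irreducible chain, $b(n)=o(c(n))$ and $\sum_n c(n)^2<\infty$. Then, almost surely, $v^{\pi_n}\to v^*$ and
\[
\pi_n(s,a)\,\big(\alpha\,\Delta(s,a)B_n(s)\big)^{1/\alpha}\to1\qquad\text{whenever }\Delta(s,a)>0.
\]
\item[(ii)] Let $b(n)\ge n^{-\kappa}$ for all large $n$, where $0<\kappa<1-\alpha$. Then there is an MDP with one state, two actions and $\beta=1/2$ on which the probability of the only optimal action tends to zero with positive probability.
\end{enumerate}
\end{theorem}

For $\alpha\ge1/2$ we have $q=2$, so (i) applies under the Robbins--Monro conditions $\sum b(n)=\infty$, $\sum b(n)^2<\infty$. For $\alpha<1/2$, the step-sizes $\eps(n+1)^{-\kappa'}$ with $1/2<\kappa'<1-\alpha$ satisfy these conditions and fall under (ii). The threshold is therefore exactly $1/2$.

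\begin{theorem}[Last-iterate rates]\label{thm:rates}
Consider sweeps. There is a constant $m_0\le K$ such that the following hold for every MDP, every $n\ge1$ and every pair with $\Delta(s,a)>0$.
\begin{enumerate}
\item[(i)] For the plain algorithm with $\alpha\in[1/2,1)$ and $\sum_n b(n)^2\le1/m_0$,
\[
\E\,\pi_n(s,a)\le K\big(\Delta(s,a)B_n\big)^{-1/\alpha}.
\]
\item[(ii)] For $\alpha=1/2$, $m\ge m_0$ and
\begin{equation}\label{eq:critical}
b(n)=\frac{2}{\sqrt{m(n+m)}},\qquad\lambda(n)=\frac{2}{n+m},
\end{equation}
we have $\E\,\pi_n(s,a)\le Km^2/\big(n\,\Delta(s,a)^2\big)$.
\end{enumerate}
\end{theorem}

The critic step-size is subject only to \eqref{eq:steps}. It may equal $b(n)$, or it may be constant, in which case the critic need not converge.

\begin{corollary}\label{cor:regret}
In case (ii), take $m=m_0$ and let $D=\sum_{\Delta(s,a)>0}1/\Delta(s,a)$. Then
\[
\E\|v^*-v^{\pi_n}\|\le K\min\{n^{-1/2},\ D/n\}.
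\]
Suppose the sweeps are run on one trajectory and have conditional expected length at most $\tau$. Such a $\tau$ exists if every policy gives an irreducible chain. Then, for $T\ge2$,
\[
\E\sum_{t<T}\Delta(s_t,a_t)\le K\tau\min\{\sqrt T,\ D\log T\}.
\]
The plain algorithm with $\alpha=1/2$ and $b(n)=1/(m_0\sqrt{n+2}\,\log(n+2))$ satisfies the same bounds up to factors $\log^2(n+2)$ and $\log^2(T+2)$, respectively.
\end{corollary}

For $\Delta\in(0,1/2]$, let $M_\Delta$ be the MDP with one state, $\beta=1/2$ and two actions whose rewards are $\pm1$, with means $\Delta$ and $0$. Write $e_n(\Delta)=\E[v^*-v^{\pi_n}]$ for the error on $M_\Delta$.

\begin{theorem}[Uniqueness of the square root]\label{thm:unique}
Consider the plain algorithm with $\alpha\in(0,1]$, $\alpha\ne1/2$, and any step-sizes that satisfy \eqref{eq:steps}. If $\sup_\Delta e_n(\Delta)\le n^{-1/2+o(1)}$, then $\alpha>1/2$ and
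\[
e_n(\Delta)\ge n^{-1/(2\alpha)-o(1)}\qquad\text{for every fixed }\Delta .
\]
\end{theorem}

Theorem \ref{thm:rates}(i) shows that the power $1/(2\alpha)$ is attained for $1/2<\alpha<1$. With $\alpha=1$, step-sizes that are optimal in the worst case give no better rate than $n^{-1/2-o(1)}$ even when the gap is large.

\begin{remark}[\textbf{Optimality}]
By Lai and Robbins \cite{LR}, an algorithm whose regret is $n^{o(1)}$ on every two-action problem with rewards $\pm1$ plays the worse action of $M_\Delta$ at least $(1-o(1))\Delta^{-2}\log n$ times in expectation. Hence the order of \eqref{eq:headline} in $n$ and $\Delta$ is optimal for the sampling policy of any algorithm. The worst-case order $n^{-1/2}$ is optimal by the usual two-point testing argument.
\end{remark}

We prove the upper bounds for sweeps in four steps. Every-visit updates are treated in the appendix, and the lower bounds in Section \ref{sec:lower}.

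\paragraph{Step 1: Actor Recursion}
For $\alpha<1$, define
\[
F_n(s)=\sum_a\frac{\pi_n(s,a)^{1-\alpha}}{1-\alpha},\qquad
U_n(s,a)=\frac{\pi_n(s,a)^{-\alpha}}{\alpha}+F_n(s),\qquad \theta_n=1-\alpha\lambda(n).
\]
Up to an additive constant, $U_n(s,a)$ is the Tsallis Bregman divergence between $e_a$ and $\pi_n(s,\cdot)$. With $\bar U=A/\alpha+A/(1-\alpha)$,
\begin{equation}\label{eq:Ubounds}
U_n(s,a)\ge1,\qquad F_n(s)\le\min_aU_n(s,a)\le\bar U .
\end{equation}
In these coordinates, the drift is additive and all errors are multiplicative.

\begin{lemma}\label{lem:step}
If $s$ is updated at iteration $n$, then for every $a$,
\begin{equation}\label{eq:U}
U_{n+1}(s,a)=\theta_n\big(1+\eta_n(s,a)\big)U_n(s,a)+\lambda(n)F_n(s)+b(n)\big(\delta_n(s)-g_n(s,a)\big),
\end{equation}
where $|\eta_n|\le1/4$ and $|\E_n\eta_n|+\E_n\eta_n^2\le Kb(n)^q$.
\end{lemma}

\begin{proof}
Drop $n$ and $s$, and mark updated quantities with a prime. Let $w(a)=\ell(a)/(b\pi(a)^\alpha)\in(0,1]$ and $\bar w=\sum_a\pi(a)w(a)$. The relative change $x(a)=\pi'(a)/\pi(a)-1$ is
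\[
x(a)=\frac{\ell(a)}{\pi(a)}\,\delta\,\I\{a=\hat a\}+\lambda-w(a)\pi(a)^\alpha\nu,
\qquad
\nu=\frac{b\,(\ell(\hat a)\delta+\lambda)}{\sum_{i}\pi(i)\ell(i)} .
\]
Since $b\pi(i)\le\ell(i)\le b$, the denominator is at least $b/A$. Thus, also for $\alpha=1$,
\begin{equation}\label{eq:xbound}
|\nu|\le3AHb,\qquad |x(a)|\le6AH\eps\le0.06 .
\end{equation}
The exponent enters through two inequalities:
\begin{equation}\label{eq:key}
\ell(a)^2/\pi(a)\le b^q,\qquad b\,(1-w(a))\le b^q\,\pi(a)^{-\alpha}/\eps .
\end{equation}
Both use $1<q\le2$ and $q(1-\alpha)\le1$. The first follows from $\ell^2\le(b\pi^\alpha)^q\pi^{2-q}$. For the second, $w<1$ implies $b\pi^{\alpha-1}>\eps$, and then $b\pi^\alpha\le b\pi^\alpha(b\pi^{\alpha-1}/\eps)^{q-1}\le b^q/\eps$. The first inequality gives
\begin{equation}\label{eq:xvar}
\E_n x(a)^2\le8H^2\ell(a)^2/\pi(a)+32A^2H^2b^2\le Kb^q .
\end{equation}

Define $\eta(a)$ by \eqref{eq:U}. The quantity $U(a)$ is a positive combination of powers of probabilities with exponents in $[-1,1]$, so $|U'(a)/U(a)-1|\le2\|x\|$. Therefore $\theta|\eta(a)|\le2\|x\|+6Hb$. Together with \eqref{eq:xbound} and \eqref{eq:xvar}, this proves the bounds on $|\eta|$ and $\E_n\eta^2$.

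By Taylor's theorem, $U'(a)-U(a)$ equals, up to a remainder of size at most $KU(a)\sum_ix(i)^2$,
\begin{multline*}
-\pi(a)^{-\alpha}x(a)+\sum_i\pi(i)^{1-\alpha}x(i)\\
=-b\,w(a)\,\delta\,\frac{\I\{a=\hat a\}}{\pi(a)}+b\,w(\hat a)\,\delta+(w(a)-\bar w)\nu-\alpha\lambda U(a)+\lambda F .
\end{multline*}
The conditional mean of the first three terms on the right differs from $b(\E_n\delta-g(a))$ by at most $5AHb\,[(1-w(a))+(1-\bar w)]$. This is at most $Kb^qU(a)$ by \eqref{eq:key}. The mean of the remainder has the same bound by \eqref{eq:xvar}. Hence $|\E_n\eta(a)|\le Kb^q$.
\end{proof}

\paragraph{Step 2: Accumulated Critic Error}
We do not estimate the error of the critic at any one iteration. We show instead that its accumulated error nearly solves a Bellman equation. Working with sums of iterates is an idea from dynamic policy programming and mirror descent value iteration \cite{AGK,Kozuno}. There every action is sampled at every iteration, whereas here the noise grows as an action becomes rare.

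For a sequence $y$, define its discounted sum by $\Sigma_0[y]=0$ and $\Sigma_{n+1}[y]=\theta_n\Sigma_n[y]+y_n$. Note that $\Sigma_n[\alpha\lambda]=1-\prod_{k<n}\theta_k\le1$, and that $U_0$ does not depend on $(s,a)$. Put
\[
Z_n=\Sigma_n[b\,(v-v^*)],\qquad
R_n(s)=U_0\prod_{k<n}\theta_k+\Sigma_n[\lambda F(s)+b\,\delta(s)],\qquad
Y_n=R_n-LZ_n .
\]
For each pair $(s,a)$, let $X_0=\zeta_0=0$ and
\begin{equation}\label{eq:Xzeta}
X_{n+1}=\theta_n(1+\eta_n)X_n+b(n),\qquad
\zeta_{n+1}=\theta_n\big(\zeta_n+\eta_n(\zeta_n+Y_n)\big).
\end{equation}
All of $X_n,Y_n,\zeta_n$ are determined before iteration $n$, and $X_n\ge0$.

\begin{lemma}\label{lem:decomp}
For sweeps, on every sample path,
\begin{equation}\label{eq:decomp}
U_n(s,a)=\Delta(s,a)X_n(s,a)+Y_n(s,a)+\zeta_n(s,a),\qquad \|Y_n\|\le K(1+\|\zeta_n\|).
\end{equation}
\end{lemma}

\begin{proof}
Since $g_n=-\Delta+L(v_n-v^*)$, equation \eqref{eq:U} reads
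\[
U_{n+1}=\theta_n(1+\eta_n)U_n+b(n)\Delta+(Y_{n+1}-\theta_nY_n).
\]
As $Y_0=U_0$, the identity follows by induction.

Next we bound $R_n$. The critic recursion gives
\[
\Sigma_n[b\,\delta(s)]=\sum_{k<n}\omega_k\big(v_{k+1}(s)-v_k(s)\big),\qquad
\omega_k=\frac{b(k)}{c(k)}\prod_{k<j<n}\theta_j .
\]
The weights are a product of two monotone sequences in $[0,1]$, so their total variation is at most $2$. Summation by parts bounds the sum by $4H$ in absolute value. Also $\Sigma_n[\lambda F(s)]\le\bar U/\alpha$. Hence $\|R_n\|\le K$.

Now write the identity as $LZ_n=\Delta X_n-U_n+R_n+\zeta_n$, and fix a state. At an optimal action, $\Delta=0$ and $U_n\ge0$, so $LZ_n\le K+\|\zeta_n\|$. At a most probable action, $U_n\le\bar U$ and $\Delta X_n\ge0$, so $LZ_n\ge-K-\|\zeta_n\|$. Lemma \ref{lem:bellman} gives $\|Z_n\|\le H(K+\|\zeta_n\|)$, and the bound on $Y_n$ follows.
\end{proof}

Let $V_n=\sum_{s,a}\zeta_n(s,a)^4$. Expand the fourth power in \eqref{eq:Xzeta}. Lemma \ref{lem:step} gives $|\E_n\eta_n^j|\le Kb(n)^q$ for $1\le j\le4$, and Lemma \ref{lem:decomp} bounds the coefficient of each $\eta_n^j$ by $K(1+V_n)$. Therefore
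\begin{equation}\label{eq:V}
\E_nV_{n+1}\le\theta_nV_n+Kb(n)^q(1+V_n).
\end{equation}

\paragraph{Step 3: Global Optimality}
\begin{proof}[Proof of Theorem \ref{thm:traps}(i) for sweeps]
Here $\theta_n=1$. By \eqref{eq:V}, $(1+V_n)/\prod_{k<n}(1+Kb(k)^q)$ is a non-negative supermartingale. Its denominator is bounded, so $\zeta_n$ and $Y_n$ are almost surely bounded.

By Lemma \ref{lem:step} and the martingale convergence theorem, $\sum\eta_n$ and $\sum\eta_n^2$ converge almost surely. Thus $\mathcal E_n=\prod_{k<n}(1+\eta_k)$ has a finite positive limit. Since $X_n=\mathcal E_n\sum_{k<n}b(k)/\mathcal E_{k+1}$ and $B_n\to\infty$, we get $X_n/B_n\to1$. Now \eqref{eq:decomp} gives $\pi_n(s,a)^{-\alpha}/(\alpha B_n)\to\Delta(s,a)$. This is the stated rate, and \eqref{eq:perf} gives $v^{\pi_n}\to v^*$.
\end{proof}

\begin{remark}[\textbf{The cap is eventually idle}]
Let $\alpha\ge1/2$ in the proof above. Then $b(n)\pi_n^{\alpha-1}\le b(n)\pi_n^{-\alpha}=O(b(n)B_n)$ almost surely. This tends to zero, because $b(n)B_n\le b(n)B_j+\sum_{k\ge j}b(k)^2$ for every $j\le n$. So the cap acts only finitely often.
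\end{remark}

\paragraph{Step 4: Rates}
\begin{proof}[Proof of Theorem \ref{thm:rates}]
Here $q=2$. Take $m_0\ge2/\eps$, so that \eqref{eq:critical} satisfies $\lambda\le b\le\eps$. In both cases $\Sigma_n[b^2]\le4/m_0$; in case (ii) this holds because $b^2=(4/m)\alpha\lambda$. If $\E V_k\le1$ for all $k\le n$, then \eqref{eq:V} gives $\E V_{n+1}\le2K\Sigma_{n+1}[b^2]$. So for $m_0$ large enough, $\E V_n\le1$ for all $n$.

Since $\pi_n^{-\alpha}\ge1$, equations \eqref{eq:Ubounds} and \eqref{eq:decomp} give $\Delta X_n\le K(1+\|\zeta_n\|)\pi_n^{-\alpha}$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:CS}
\Delta^2\,\E\,\pi_n^{2\alpha}\le K\big(\E X_n^{-4}\big)^{1/2}.
\end{equation}
For any $0\le k_0<n$,
\[
X_n\ge\sum_{k_0\le k<n}\gamma_k\prod_{k<j<n}(1+\eta_j),\qquad \gamma_k=b(k)\prod_{k<j<n}\theta_j .
\]
Lemma \ref{lem:step} and Taylor's theorem give $\E_j(1+\eta_j)^{-4}\le\exp(Kb(j)^2)$. Jensen's inequality, with weights proportional to $\gamma_k$, then yields
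\[
\E X_n^{-4}\le\Big(\sum_{k_0\le k<n}\gamma_k\Big)^{-4}\exp\Big(K\sum_{k_0<j<n}b(j)^2\Big).
\]
In case (i), take $k_0=0$, so that $\sum\gamma_k=B_n$. In case (ii), take $k_0=\lfloor n/2\rfloor$. Then $\prod_{k<j<n}\theta_j=(k+m)/(n-1+m)\ge1/2$, and so $\sum\gamma_k\ge nb(n)/4\ge\sqrt n/(3m)$. In both cases the sum in the exponential is at most $4/m_0$, so the exponential is at most $2$ for $m_0$ large enough. Substitute in \eqref{eq:CS} and use $\E\pi_n\le(\E\pi_n^{2\alpha})^{1/(2\alpha)}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:regret}]
We have $\Delta\,\E\pi_n\le\min\{\Delta,K/(n\Delta)\}\le\sqrt{K/n}$, so the first bound follows from \eqref{eq:perf}. Whether a time step belongs to sweep $n$ is known before its action is drawn. The expected sum of gaps in that sweep is thus at most $\tau\,\E J(v^*,\pi_n)$. Sum over $n<T$, using $\Delta\le\min\{2H,4H^2/\Delta\}$ for $n=0$. Under irreducibility, expected hitting times are continuous on the compact set of policies, so $\tau$ exists. For the plain algorithm, use Theorem \ref{thm:rates}(i) and $B_n\ge nb(n)$.
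\end{proof}

\section{Traps and Lower Bounds}\label{sec:lower}
\paragraph{Setup}
Run the plain algorithm on $M_\Delta$, where the two schedules coincide. Let $p_n$ be the probability of the better action, numbered $1$, and let $\bar p_n=1-p_n$. The TD error is $\delta_n=\hat r-v_n/2\in[-2,2]$. Put
\[
\mu_i=\pi_n(i)\ell_n(i),\qquad h_n=\frac{\mu_1\mu_2}{\mu_1+\mu_2},\qquad\rho_n=\frac{h_n}{p_n^2}.
\]
Then $p_{n+1}-p_n$ equals $h_n\delta_n/p_n$ if action $1$ is drawn, and $-h_n\delta_n/\bar p_n$ otherwise. Its conditional mean is $h_n\Delta$, whatever the value of the critic. Since $\frac12\min_i\mu_i\le h_n\le\min_i\mu_i$,
\begin{equation}\label{eq:rho}
\rho_n\ge\frac{b(n)}{18}\ \text{ if }p_n\le\tfrac34,\qquad
\rho_n\ge\tfrac12\min\{b(n)p_n^{\alpha-1},\eps\}\ge\frac{b(n)}2\ \text{ if }p_n\le\tfrac12 .
\end{equation}

\begin{lemma}\label{lem:sqrt}
If $\rho_n\ge32\Delta$, then $\E_n\sqrt{p_{n+1}}\le\sqrt{p_n}\,(1-p_n\rho_n^2/32)$.
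\end{lemma}
\begin{proof}
The relative change $x$ of $p_n$ has mean $p_n\rho_n\Delta$. Its second moment is at least $\frac34p_n\rho_n^2$, because the reward of action $1$ has variance at least $3/4$. Now use $\sqrt{1+x}\le1+x/2-x^2/16$, which holds for $|x|\le1/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:traps}(ii)]
Take $\Delta=\eps/64$ and $\gamma\in(\kappa/(1-\alpha),1)$. Let $f_n=\sqrt{n^\gamma p_n}$ and $\xi=\eps^2/128$.

\emph{Staying in the trap.} For large $n$, the inequality $f_n\le1$ implies $\rho_n\ge\eps/2$ by \eqref{eq:rho}. Lemma \ref{lem:sqrt} then gives $\E_nf_{n+1}\le f_n(1+1/n)(1-\xi p_n)$. If $\xi p_n\ge1/n$, this is at most $f_n$. Otherwise $f_n\le(n^{\gamma-1}/\xi)^{1/2}$. In either case,
\[
\E_nf_{n+1}\le f_n+\xi^{-1/2}n^{-(3-\gamma)/2}\qquad\text{on }\{f_n\le1\}.
\]
The last term is summable. Let $N$ be so large that its sum over $n\ge N$ is at most $1/4$. By optional stopping, given $f_N\le1/4$, the sequence $f_n$ never exceeds $1$ after time $N$ with probability at least $1/2$. On that event $p_n\to0$.

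\emph{Entering the trap.} Consider the outcomes ``action $2$, reward $+1$'' at even times and ``action $1$, reward $-1$'' at odd times, up to time $N$. They have positive probability. Let $z_n=1+v_n/2\in[0,2]$, so that $z_0=1$. Suppose that $n$ is even and $z_n\ge1/2$, and let $t=c(n)/2\le1/2$. Since $c$ is non-increasing,
\[
z_{n+1}=(1-t)z_n+2t\ge\tfrac12,\qquad z_{n+2}\ge(1-t)z_{n+1}\ge\tfrac12+t-\tfrac32t^2\ge\tfrac12 .
\]
Thus $\delta_n=-z_n\le-1/2$ at odd times, and \eqref{eq:rho} gives $p_{n+1}\le p_n(1-b(n)/4)$ there. At even times $\delta_n\ge0$, so $p_n$ does not increase. Along these outcomes $p_N$ decays faster than any power of $N$, and so $f_N\le1/4$ for large $N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:unique}]
Note that $e_n(\Delta)=2\Delta\,\E\bar p_n$. We first show that the hypothesis determines the order of the step-sizes.

Fix $n$ and take $\Delta=b(n)/576$. By \eqref{eq:rho}, Lemma \ref{lem:sqrt} and the monotonicity of $b$, the process $(\sqrt{p_k})_{k\le n}$ is a supermartingale until $p_k$ exceeds $3/4$. The latter happens with probability at most $\sqrt{2/3}$, so $\E\bar p_n\ge1/25$. The hypothesis therefore gives $b(n)\le n^{-1/2+o(1)}$. Consequently,
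\begin{equation}\label{eq:forced}
B_n\le n^{1/2+o(1)},\qquad\sum_{k<n}b(k)^2\le n^{o(1)} .
\end{equation}
Next, $h_k\le b(k)$ gives $\E p_n\le1/2+\Delta B_n$. Taking $\Delta=\min\{1/2,1/(4B_n)\}$, we obtain $B_n\ge n^{1/2-o(1)}$. For fixed $t>0$ and $N=\lceil n^{1+t}\rceil$, it follows that $Nb(n)\ge B_N-B_n\ge N^{1/2-o(1)}$. Since $t$ is arbitrary, $b(n)=n^{-1/2+o(1)}$.

If $\alpha<1/2$, Theorem \ref{thm:traps}(ii) now applies. The error on $M_{\eps/64}$ does not tend to zero, which contradicts the hypothesis.

Let $\alpha>1/2$, fix $\Delta$, and put $u_n=\bar p_n^{-\alpha}$. We have $h_n\le b(n)\min\{p_n,\bar p_n\}^{1+\alpha}\le4b(n)p_n\bar p_n^{1+\alpha}$. So the relative change $x$ of $\bar p_n$ satisfies
\[
\E_nx\ge-b(n)\bar p_n^{\alpha},\qquad
\E_nx^2\le\frac{4h_n^2}{p_n\bar p_n^3}\le64\,b(n)^2\bar p_n^{2\alpha-1}.
\]
Since $(1+x)^{-\alpha}\le1-\alpha x+8x^2$ for $|x|\le1/2$,
\[
\E_nu_{n+1}\le u_n+b(n)+512\,b(n)^2u_n^{\chi},\qquad\chi=(1-\alpha)/\alpha\in[0,1).
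\]
Let $u_n^*=\max_{k\le n}\E u_k$, which is finite by \eqref{eq:xbound}. By concavity, $u_n^*\le2+B_n+512\,(u_n^*)^\chi\sum_{k<n}b(k)^2$. Hence \eqref{eq:forced} gives $u^*_n\le n^{1/2+o(1)}$. Finally, Jensen's inequality gives $\E\bar p_n\ge(u_n^*)^{-1/\alpha}$.
\end{proof}

\section{Extensions to games and changing rewards}
\paragraph{Turn-based games}
Let each state belong to a maximizing player, with $\sigma(s)=1$, or to a minimizing player, with $\sigma(s)=-1$. Let $v^*$ be the value of this zero-sum game, and put $\Delta=-\sigma g^{v^*}\ge0$. Both players run \eqref{eq:alg} with the same step-sizes, using $\sigma(s)\delta_n(s)$ in the actor recursion.

\begin{theorem}
For sweeps, Theorems \ref{thm:traps}(i) and \ref{thm:rates} hold in turn-based games. Each player's part of $\pi_n$ secures $v^*$ against every opponent, up to an error of $H\sum_{s,a}\pi_n(s,a)\Delta(s,a)$.
\end{theorem}
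\begin{proof}
Lemma \ref{lem:step} holds with $\sigma\delta_n$ and $\sigma g_n$ in place of $\delta_n$ and $g_n$. Use $\sigma\delta$ in $R_n$ and set $Y_n=R_n-\sigma LZ_n$. The proof of Lemma \ref{lem:decomp} bounds $\sigma LZ_n$ from above at one action and from below at another. The hypothesis of Lemma \ref{lem:bellman} is unchanged by a sign at each state, so the rest of the proof carries over. The last claim follows from the identity $(I-\beta P_\pi)(v^*-v^\pi)(s)=\sigma(s)\sum_a\pi(s,a)\Delta(s,a)$, applied with a stationary best response of the opponent.
\end{proof}

\paragraph{Changing rewards}
In the routing application of \cite{PPBC}, link costs may vary over time. Return to one player, and let an adversary choose the reward distributions before each sweep, knowing the past. Write $v^\pi_{(k)}$ for the value of $\pi$ under the rewards of sweep $k$. The algorithm of Theorem \ref{thm:rates}(ii) needs no retuning.

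\begin{theorem}
With $\alpha=1/2$, the step-sizes \eqref{eq:critical}, $m\ge m_0$ and $c\equiv1/2$, every fixed policy $\pi$ and state $s$ satisfy
\[
\E\sum_{k<n}\big(v^{\pi}_{(k)}(s)-v^{\pi_k}_{(k)}(s)\big)\le Km\sqrt n .
\]
\end{theorem}
\begin{proof}
Lemma \ref{lem:step} holds with $g_k$ formed from the current mean rewards. Define $b(-1)$ by \eqref{eq:critical}. For $m_0$ large enough,
\[
\theta_k+Kb(k)^2\le1-\frac{3}{4(k+m)}\le\frac{b(k)}{b(k-1)} .
\]
Taking expectations in \eqref{eq:U} therefore gives
\[
\E\big[g_k(s,a)-\delta_k(s)\big]\le\frac{\E U_k(s,a)}{b(k-1)}-\frac{\E U_{k+1}(s,a)}{b(k)}+\bar U\sqrt{\frac m{k+m}} .
\]
Since $\sum_{k<n}\delta_k=2v_n$, we get $\sum_{k<n}\E g_k(s,a)\le Km\sqrt n$ for every pair. Average over $a\sim\pi(s,\cdot)$ and apply the non-negative matrix $(I-\beta P_\pi)^{-1}$. This gives $\sum_{k<n}\E[v^\pi_{(k)}-v_k]\le Km\sqrt n$ at every state.

With $G_k=(I-\beta P_{\pi_k})^{-1}$, we also have $v^{\pi_k}_{(k)}-v_k=2G_k\E_k[v_{k+1}-v_k]$. In the operator norm, $\|G_k\|\le H$ and $\|G_{k+1}-G_k\|\le Kb(k)$. Summation by parts gives $\|\sum_{k<n}\E[v^{\pi_k}_{(k)}-v_k]\|\le K\sqrt n$. Subtracting proves the claim.
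\end{proof}

\section{Conclusions}
The square root is the smallest exponent for which the on-policy actor avoids traps under the Robbins--Monro conditions. It is also the only one with which the plain algorithm attains the optimal power of $n$ both in the worst case and on each fixed problem. Our finite-time bounds concern sweeps, and we have not optimized their polynomial dependence on $|\cS|$, $A$ and $H$. Corresponding bounds for every-visit updates and for function approximation remain to be found.

\section*{Appendix}
\appendix
\section{Proof of Theorem \ref{thm:traps}(i) for every-visit updates}
We first show that the critic converges, by the standard two time-scale argument. Lemma \ref{lem:step} then identifies the limit. We use the following result of Bena\"im \cite[Propositions 4.1 and 6.4, Theorem 5.7]{Benaim}.

\begin{lemma}\label{lem:ode}
Let $h$ be Lipschitz on a compact convex set that is forward invariant for $\dot x=h(x)$. Let $x_n$ lie in this set and satisfy $x_{n+1}=x_n+t_n(h(x_n)+\xi_n+o(1))$, where $0<t_n\to0$, $\sum t_n=\infty$ and $\sum t_n\xi_n$ converges. Suppose that some continuous function decreases strictly along every non-constant solution and takes finitely many values on the zeros of $h$. Then the limit points of $x_n$ form a connected set of zeros of $h$.
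\end{lemma}

\paragraph{Averaging}
Let $x_n=(v_n,\pi_n)$, and let $d^\pi$ be the stationary distribution of $P_\pi$. By irreducibility and compactness, $d^\pi$ is bounded away from zero, and both $d^\pi$ and the fundamental matrix of $P_\pi$ are Lipschitz in $\pi$. Let $f(x,s)$ be Lipschitz in $x$, and put $\bar f(x)=\sum_sd^\pi(s)f(x,s)$. Then $f-\bar f=\hat f-P_\pi\hat f$ for a bounded Lipschitz function $\hat f$. Hence
\[
f(x_n,s_n)-\bar f(x_n)=\big[\hat f(x_n,s_{n+1})-\E_n\hat f(x_n,s_{n+1})\big]+\big[\hat f(x_n,s_n)-\hat f(x_{n+1},s_{n+1})\big]+O(c(n)).
\]
Multiply by $t_n=b(n)$ or $t_n=c(n)$ and sum. The three series converge almost surely: the first is an $L^2$-bounded martingale, the second converges by summation by parts, and the third converges absolutely. Taking $f$ to be the indicator of a state shows that $B_n(s)\to\infty$. The martingale noise in both recursions is also $L^2$-bounded after summation. So the noise condition of Lemma \ref{lem:ode} holds in the two applications below.

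\paragraph{Critic}
On the time-scale $c(n)$, the limiting ODE is
\[
\dot\pi=0,\qquad\dot v=-\operatorname{diag}(d^\pi)(I-\beta P_\pi)(v-v^\pi).
\]
Along it, $\|v-v^\pi\|$ decreases strictly unless it is zero. Lemma \ref{lem:ode} gives $v_n-v^{\pi_n}\to0$.

\paragraph{Actor}
At the current state $s$, the mean increment of $\pi_n(s,a)$ is $\pi_n(s,a)\ell_n(s,a)\big(g_n(s,a)-\sum_i\tilde\pi(i)g_n(s,i)\big)$. Moreover, $\ell_n/b(n)-\pi_n^\alpha\to0$ uniformly. On the time-scale $b(n)$, the limiting ODE is therefore
\[
\dot\pi(s,a)=d^\pi(s)\,\pi(s,a)^{1+\alpha}\big(g(s,a)-\tilde g(s)\big),
\]
where $g=g^{v^\pi}$ and $\tilde g(s)$ is the average of $g(s,\cdot)$ with weights proportional to $\pi(s,\cdot)^{1+\alpha}$. Along its solutions,
\[
\big[(I-\beta P_\pi)\dot v^\pi\big](s)=d^\pi(s)\sum_a\pi(s,a)^{1+\alpha}\big(g(s,a)-\tilde g(s)\big)^2 .
\]
So $-\sum_sv^\pi(s)$ decreases strictly away from equilibria. At an equilibrium, $g(s,\cdot)$ is constant on the support of $\pi(s,\cdot)$, and hence zero there. Then $v^\pi$ is the value of a deterministic policy, and there are finitely many such vectors. By Lemma \ref{lem:ode}, $v^{\pi_n}$ converges. Hence $v_n$ converges to the same limit $v_\infty$.

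\paragraph{The limit is optimal}
Fix $(s,a)$. Put $b_n=b(n)\I\{s_n=s\}$, and set $\eta_n=\delta_n(s)=0$ when $s_n\ne s$. Let
\[
R_n=U_0+\sum_{k<n}b_k\delta_k(s)=U_0+\sum_{k<n}\frac{b(k)}{c(k)}\big(v_{k+1}(s)-v_k(s)\big).
\]
Summation by parts gives $|R_n|\le K$. By \eqref{eq:U}, $U_n=X'_n+R_n+\zeta'_n$, where $X'_0=\zeta'_0=0$ and
\[
X'_{n+1}=(1+\eta_n)X'_n-b_ng_n(s,a),\qquad\zeta'_{n+1}=\zeta'_n+\eta_n(\zeta'_n+R_n).
\]
Lemma \ref{lem:step} gives $\E_n(\zeta'_{n+1})^2\le(\zeta_n')^2+Kb(n)^q(1+(\zeta_n')^2)$. As in Step 3, almost surely $\zeta'_n$ is bounded and $\prod_{k<n}(1+\eta_k)$ has a finite positive limit. Since $g_n\to g^{v_\infty}$, it follows that
\[
U_n(s,a)/B_n(s)\to-g^{v_\infty}(s,a).
\]
By \eqref{eq:Ubounds}, the minimum of these limits over $a$ is zero. Thus $\max_ag^{v_\infty}(s,a)=0$ at every state. This is Bellman's equation, so $v_\infty=v^*$, and the last display is the stated rate. \qed

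\end{document}
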